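# Optimal Submodular Maximization from Surrogate Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

An expensive submodular objective is often maximized through a cheaper submodular surrogate. Suppose that the marginal gains of the two functions agree within a factor $\alpha$ and that the objective has curvature at most $\kappa$. The main theorem of Wei, Iyer and Bilmes (2014) then gives the ratio $(1-e^{-\kappa/\alpha})/\kappa$ under a cardinality constraint. We determine the optimal ratio. It is $\min\{1/\alpha,r\}$, where $r$ solves $((1-\kappa)\alpha+\kappa)r+\kappa\alpha^r/e=1$. We attain it up to $\epsilon$ with $O(\epsilon^{-4}n\log n)$ evaluations of the surrogate and none of the objective, and show that exceeding it by a constant requires exponentially many evaluations. The improvement needs no curvature assumption: for $\kappa=1$ and $\alpha=2$, the ratio rises from $1-e^{-1/2}\approx0.393$ to $0.485$. For $\alpha\ge2.1$ it is exactly $1/\alpha$, which unlimited computation cannot improve. We also strengthen the guarantee of the original multi-stage greedy algorithm and extend the optimal ratio to matroids.

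## 1 Introduction

On a large data set, the objective that best describes a good summary is often too expensive to evaluate. The usual remedy is to optimize a cheaper function that resembles it. Value is then lost twice, because the cheaper function is inaccurate and because it can only be optimized approximately. We determine how these two losses combine.

Let $V$ be a ground set of size $n\ge2$, and write $f(B|A)=f(A\cup B)-f(A)$. A function $f:2^V\to\mathbb R$ is submodular if $f(v|A)\ge f(v|B)$ whenever $A\subseteq B$ and $v\notin B$. All submodular functions below are monotone and satisfy $f(\emptyset)=0$. We say that $f$ has *curvature at most* $\kappa\in[0,1]$ if $f(v|S)\ge(1-\kappa)f(v)$ for all $v\notin S$. For $1\le\ell\le n$, we study

$$\mathrm{OPT}=\max_{S\subseteq V,\ |S|\le\ell}f(S).\tag{1}$$

All ratios that we compare hold uniformly in $\ell$. Put

$$\psi_\kappa(t)=\int_0^te^{-\kappa s}\,ds,$$

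which equals $(1-e^{-\kappa t})/\kappa$ for $\kappa>0$. The greedy algorithm has ratio $1-1/e$ (Nemhauser et al., 1978), and more precisely $\psi_\kappa(1)$ (Conforti and Cornuéjols, 1984).

Wei et al. (2014) proposed MULTGREED, which runs greedy on a succession of submodular surrogates in place of the *target* $f$. Their main theorem gives the ratio $\psi_\kappa(1/\bar\alpha)$. Here the *greedy ratio* $\bar\alpha$ is the harmonic mean of the factors by which the chosen items fall short of the best available gain. They show that the bound is tight in terms of $\bar\alpha$ and $\kappa$.

The natural way to control the greedy ratio in advance is to approximate marginal gains. We call a submodular function $\hat f$ an *$\alpha$-surrogate* of $f$ if

$$\hat f(v|S)\le f(v|S)\le\alpha\hat f(v|S)\qquad\text{for all }S\subseteq V,\ v\notin S.\tag{2}$$

Greedy on an $\alpha$-surrogate has $\bar\alpha\le\alpha$, and so achieves $\psi_\kappa(1/\alpha)$. This raises the question: what is the best ratio that an efficient algorithm can obtain from an $\alpha$-surrogate?

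**Related Work:** The ratio $1-e^{-1/\alpha}$ for approximate greedy steps appears in Goundan and Schulz (2007), and for continuous greedy in Calinescu et al. (2011). Downie et al. (2022) apply the greedy ratio to surrogates built from pairwise information. Gupta et al. (2018) use condition (2) to analyze greedy on a non-submodular target. Their bounds do not exceed $\psi_\kappa(1/\alpha)$ for the corresponding curvature parameter.

With exact access to $f$, the optimal ratio is $1-\kappa/e$ (Sviridenko et al., 2017; see also Feldman, 2021). Losing a factor $\alpha$ in each step of such curvature-aware methods leads to the expression

$$b(\kappa,\alpha)=\frac{1-\kappa}{\alpha}+\kappa\bigl(1-e^{-1/\alpha}\bigr),\tag{3}$$

which we use as a second benchmark.

Similar expressions arise in a different problem, in which the objective is known exactly but is only $\gamma$-weakly submodular. There $1-e^{-\gamma}$ is optimal (Harshaw et al., 2019). Pedramfar and Aggarwal (2027) find the optimal ratio under weak diminishing returns together with curvature. When $\gamma=1/\alpha\ge1-\kappa$, expression (3) is an endpoint of the maximization that defines their ratio. These results might suggest that $1-e^{-1/\alpha}$ is also the limit for surrogates when $\kappa=1$. We know of no earlier guarantee above it.

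**Our Contributions:** Let $r(\kappa,\alpha)$ be the unique positive solution of

$$\bigl((1-\kappa)\alpha+\kappa\bigr)r+\frac{\kappa}{e}\,\alpha^r=1,\tag{4}$$

and define

$$\rho(\kappa,\alpha)=\min\{1/\alpha,\ r(\kappa,\alpha)\}.$$

(a) We prove that $\rho(\kappa,\alpha)$ is the optimal ratio for every $\kappa$ and $\alpha$, and we attain it with nearly linearly many evaluations. It equals $1-\kappa/e$ at $\alpha=1$. Whenever $\alpha>1$ and $\kappa>0$, it strictly exceeds both $\psi_\kappa(1/\alpha)$ and $b(\kappa,\alpha)$.

(b) We prove a stronger guarantee for MULTGREED itself, for any number of stages. For a single stage it is tight.

(c) We obtain the ratio $\rho(\kappa,\alpha)$ under any matroid constraint.

**Outline:** Section 2 presents the algorithm and Section 3 states the guarantees. Sections 4 and 5 give examples of surrogates that satisfy (2). All proofs are in the Appendix.

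## 2 Algorithmic Framework

By (2), the error $f-\hat f$ is a monotone set function. The errors at different sets therefore constrain one another, whereas the greedy ratio charges each step separately. Our algorithm, SURRASCENT, exploits this by balancing surrogate gains on random sets of many sizes, including sizes above the budget.

**Weights:** Let $\alpha^*\approx2.0998$ be the unique solution of $1/\alpha+\alpha^{1/\alpha}/e=1$ in $[1,\infty)$. Given $\kappa$ and $\alpha$, set

$$a=\min\{\alpha,\alpha^*\},\qquad r=r(\kappa,a),\qquad C=1/r,$$

$$\tau=1-r\ln a,\qquad T=\tau+\ln a,\qquad\eta=Ce^{-\tau}-a+1,$$

and define

$$w(t)=\begin{cases}Ce^{t-\tau},&0\le t\le\tau,\\ e^{t-\tau},&\tau<t\le T.\end{cases}$$

**Lemma 1.** *We have $0<\tau\le1\le T$ and $0\le\eta\le1$, with $\eta=0$ if $\alpha\ge\alpha^*$. Moreover,*

$$C=a+\kappa\eta,\qquad T+(C-1)\tau=C,\qquad\rho(\kappa,\alpha)=\frac{a}{\alpha C},$$

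$$\int_0^Tw(t)\,dt=C-\eta,\qquad\int_0^Tt\,w(t)\,dt=(a-1)T+\eta.$$

**Sampled gains:** For $x\in[0,1]^V$, define a random vector $G(x)$ as follows. Draw $t\in[0,T]$ with density $w/(C-\eta)$. Form a set $R$ by including each $v$ independently with probability $1-e^{-tx_v}$. Then put

$$G_v(x)=(1-\kappa)\eta\,\hat f(v)+(C-\eta)\cdot\begin{cases}\hat f(v|R),&v\notin R,\\ \hat f(v|V\setminus v),&v\in R.\end{cases}\tag{5}$$

One sample costs $O(n)$ evaluations of $\hat f$. By Lemma 1, $0\le G_v(x)\le a\hat f(v)$.

Averaging gains with exponential weights is the non-oblivious method of Filmus and Ward (2014), whose continuous form is due to Zhang et al. (2022). A modular correction for curvature is used by Sviridenko et al. (2017) and, with singleton values as in (5), by Pedramfar and Aggarwal (2027). The new features of $w$ are its downward jump at $\tau$ and its continuation beyond $t=1$. Both disappear when $\alpha=1$.

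**Rounding:** The multilinear extension $F(x)$ is the expected value of $f$ on a set that contains each $v$ independently with probability $x_v$. We use swap rounding (Chekuri et al., 2010). Given a point $x$ of a matroid base polytope, it returns in polynomial time a random base $X$ with $\mathbb Ef(X)\ge F(x)$ for every submodular $f$. It never evaluates $f$.

**Three stages:** A short threshold greedy stage (Badanidiyuru and Vondrák, 2014) first removes very large gains. Capped multiplicative updates (Warmuth and Kuzmin, 2008) then follow the vectors (5). Finally, a random iterate is rounded.

**Algorithm 1** SURRASCENT

*Input:* $\hat f$, $\ell$, $\kappa$, $\alpha$, $\epsilon$.

1. Set $Z=\emptyset$ and $\theta=\max_v\hat f(v)$. Repeat $\lceil\log_2\ell\rceil+1$ times: scan $V\setminus Z$, adding $v$ to $Z$ whenever $|Z|<\lfloor\epsilon\ell\rfloor$ and $\hat f(v|Z)\ge\theta$, and then halve $\theta$.
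2. Pass to the ground set $V'=V\setminus Z$, the budget $\ell'=\ell-|Z|$, and the surrogate $\hat f(\cdot|Z)$. Let $M=\max_{v\in V'}\hat f(v|Z)$. If $M=0$, output $Z$ and stop. Otherwise set $K=\lceil\epsilon^{-4}\ln n\rceil$, $\mu=\epsilon^2/(aM)$, and $x^1_v=\ell'/|V'|$. For $k=1,\dots,K$, draw $G^k=G(x^k)$ and set
$$x_v^{k+1}=\min\{1,\ c_k\,x_v^ke^{\mu G_v^k}\},$$
where $c_k>0$ makes the coordinates sum to $\ell'$.
3. Choose $k\in\{1,\dots,K\}$ uniformly, round $x^k$ to a set $X$ of size $\ell'$, and output $Z\cup X$.

The algorithm is unchanged if $\hat f$ is multiplied by a positive constant, so (2) is needed only up to scale. The input $\kappa=1$ is always valid.

## 3 Analysis

**A linear certificate:** The following inequality is the core of the analysis. It bounds the value of the target using a vector computed from the surrogate alone.

**Lemma 2.** *Let $f$ have curvature at most $\kappa$, and let $\hat f$ be an $\alpha$-surrogate of $f$. For all $x\in[0,1]^V$ and $O\subseteq V$,*

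$$F(x)\ge\rho(\kappa,\alpha)f(O)-r\,\langle\mathbb EG(x),\mathbf 1_O-x\rangle.$$

The multiplicative updates make the inner product small on average, which gives the first half of our main result.

**Theorem 1.** *Let $\kappa\in[0,1]$, $\alpha\ge1$, and $\epsilon\in(0,1)$. Given an $\alpha$-surrogate $\hat f$ of a target $f$ with curvature at most $\kappa$, SURRASCENT makes $O(\epsilon^{-4}n\log n)$ evaluations of $\hat f$ and none of $f$. It returns a set $S$ with $|S|\le\ell$ and*

$$\mathbb Ef(S)\ge\bigl(\rho(\kappa,\alpha)-9\epsilon\bigr)\mathrm{OPT}.$$

*Conversely, there are a constant $c>0$ and an integer $m$, depending only on $\kappa,\alpha,\epsilon$, such that the following holds for all large $\ell$ and $n=m\ell$. Every randomized algorithm whose access to the instance consists of at most $e^{cn}$ evaluations of $\hat f$ satisfies $\mathbb Ef(S)\le(\rho(\kappa,\alpha)+\epsilon)\mathrm{OPT}$ on some such pair $(f,\hat f)$ with $\mathrm{OPT}>0$.*

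The next lemma compares $\rho$ with the earlier bounds.

**Lemma 3.** *If $\alpha>1$ and $\kappa>0$, then*

$$\rho(\kappa,\alpha)>b(\kappa,\alpha)\ge\max\Bigl\{\psi_\kappa(1/\alpha),\ \frac{1-\kappa/e}{\alpha}\Bigr\}.$$

For $\alpha\ge\alpha^*$ we have $\rho=1/\alpha$. The proof of Theorem 1 shows that complete knowledge of $\hat f$ gives no better ratio. In this range, the difficulty of maximizing the surrogate therefore causes no additional worst-case loss. The algorithm is also the same throughout this range, so it needs neither $\kappa$ nor the value of $\alpha$.

**Effective length of a greedy stage:** Monotonicity of the error also improves the analysis of MULTGREED. That algorithm picks distinct items $s_1,\dots,s_\ell$ in $J$ stages, where stage $j$ consists of a set $I_j$ of $\ell_j$ consecutive iterations. With $S_i=\{s_1,\dots,s_i\}$, the individual greedy ratios of Wei et al. (2014) are

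$$\alpha_i=\frac{\max_vf(v|S_{i-1})}{f(s_i|S_{i-1})},$$

where $0/0=1$. Put $\lambda_j=\frac1\ell\sum_{i\in I_j}1/\alpha_i$, so that their guarantee is $\psi_\kappa(\sum_j\lambda_j)$.

If stage $j$ runs exact greedy on an $\alpha^{(j)}$-surrogate, define its *effective length* $\tau_j$ by

$$\tau_j+(\alpha^{(j)}-1)\psi_\kappa(\tau_j)=\ell_j/\ell.\tag{6}$$

For any other stage, put $\tau_j=0$.

**Theorem 2.** *If $f$ has curvature at most $\kappa$, every run of MULTGREED satisfies*

$$f(S_\ell)\ge\psi_\kappa\Bigl(\sum_{j=1}^J\max\{\lambda_j,\tau_j\}\Bigr)\mathrm{OPT}.$$

*Conversely, let $J=1$. For every $\kappa$ and $\alpha$, there are instances on which greedy on an $\alpha$-surrogate, with unfavorable tie-breaking, has ratio tending to $\psi_\kappa(\tau_1)$ as $\ell\to\infty$.*

Theorem 2 contains the bound $\psi_\kappa(1/\bar\alpha)$. The estimate $\alpha_i\le\alpha^{(j)}$ credits stage $j$ with $\ell_j/(\ell\alpha^{(j)})$. When $\kappa>0$ and $\alpha^{(j)}>1$, the effective length is strictly larger, because $\psi_\kappa(t)<t$ for $t>0$.

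**Generalization to a matroid constraint:** Lemma 2 does not involve the constraint, so only the update rule has to change.

**Theorem 3.** *Let $f$ and $\hat f$ be as in Theorem 1, and let a matroid of rank $\ell$ on $V$ be given. A randomized polynomial-time algorithm with $O(n^2\ell/\epsilon^2)$ evaluations of $\hat f$ returns a base whose expected target value is at least $\rho(\kappa,\alpha)-\epsilon$ times the maximum over independent sets.*

This ratio is optimal by the converse in Theorem 1.

## 4 Surrogate Functions

Three general constructions satisfy (2) directly from the definition.

**Approximate components:** If $\hat f_t$ is an $\alpha$-surrogate of $f_t$ and $c_t\ge0$ for each $t$, then $\sum_tc_t\hat f_t$ is an $\alpha$-surrogate of $\sum_tc_tf_t$. The expensive components of a mixture can thus be replaced separately.

**Approximate weights:** If $0\le\hat c_t\le c_t\le\alpha\hat c_t$, then $\sum_t\hat c_tf_t$ is an $\alpha$-surrogate of $\sum_tc_tf_t$. This covers set cover and facility location functions whose client weights are quantized or uncertain. The output distribution of Algorithm 1 meets its guarantee for all admissible weights simultaneously.

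**Modular bounds:** If $f$ has curvature at most $\kappa<1$, then $(1-\kappa)\sum_{v\in S}f(v)$ is a $1/(1-\kappa)$-surrogate. Up to scale, this is the modular surrogate of Wei et al. (2014).

## 5 Instantiations

**Feature based functions:** Let $f(S)=\sum_ug(c_u(S))$, where each $c_u$ is nonnegative and modular, and $g$ is continuous, concave and nondecreasing with $g(0)=0$. Replace $g$ by another such function $\hat g$ with $\hat g'\le g'\le\alpha\hat g'$ almost everywhere. Integrating these inequalities gives (2).

**Log-determinant functions:** For a positive semidefinite matrix $L$, let $f_L(S)=\log\det(I+L_S)$. Any spectral approximation of $L$ gives a surrogate.

**Lemma 4.** *If $L/\alpha\preceq\hat L\preceq L$, then $f_{\hat L}$ is an $\alpha$-surrogate of $f_L$.*

Table 1 evaluates the guarantees at several accuracies.

| $\kappa$ | $\alpha$ | Wei et al. (2014) | Benchmark (3) | Greedy (Theorem 2) | Optimal (Theorem 1) |
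|---|---|---|---|---|---|
| 1 | 1.5 | 0.487 | 0.487 | 0.522 | **0.542** |
| 1 | 2 | 0.393 | 0.393 | 0.433 | **0.485** |
| 1 | 3 | 0.283 | 0.283 | 0.313 | **0.333** |
| 0.5 | 1.5 | 0.567 | 0.577 | 0.593 | **0.611** |
| 0.5 | 2 | 0.442 | 0.447 | 0.468 | **0.494** |

*Table 1. Approximation ratios from one $\alpha$-surrogate, rounded to three decimals.*

## 6 Discussion

The theorem of Wei et al. (2014) is tight when only the greedy ratio and the curvature are known, so an improvement has to use a property of the surrogate. We use (2), including on sets larger than $\ell$. Their sampled and nearest-neighbor surrogates need not satisfy (2), and for such stages Theorem 2 gives the original bound. We leave open the optimal ratio when additive and multiplicative errors occur together, and the exact ratio of MULTGREED with several stages.

## Appendix

### Proof of Lemma 1

Let $\phi(s)=1/s+s^{1/s}/e$. For $s\ge1$,

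$$s^2\phi'(s)=-1+(1-\ln s)s^{1/s}/e<0.$$

Since $\phi(1)>1$ and $\phi(s)\to1/e$, the number $\alpha^*$ is well defined.

The left side of (4) is strictly increasing in $r$, and at $r=1/\alpha$ it equals $1+\kappa(\phi(\alpha)-1)$. Hence $r(\kappa,\alpha)\le1/\alpha$ for $\alpha\le\alpha^*$, and $r(\kappa,\alpha)\ge1/\alpha$ for $\alpha\ge\alpha^*$. It follows that $C\ge a$, with equality when $a=\alpha^*$, and that $\rho=a/(\alpha C)$.

Since $r\le1/a$, we have $0<\tau\le1$ and $T=1+(1-r)\ln a\ge1$. Also $T+(C-1)\tau=C\tau+\ln a=C$.

Note that $e^{-\tau}=a^r/e$. Multiplying (4), with $a$ in place of $\alpha$, by $C$ therefore gives $C=a+\kappa\eta$. If $\kappa>0$, this shows that $\eta\ge0$, with equality when $a=\alpha^*$. If $\kappa=0$, then $C=a$ and $\eta=a(\phi(a)-1)$, with the same conclusion.

Bernoulli's inequality $a^r\le1+r(a-1)$ and the bound $C\le a+\eta$ give

$$\eta\le\frac{2a-1+\eta}{e}-a+1.$$

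Thus $(e-1)\eta\le(2-e)a+e-1\le1$, and so $\eta\le1$.

Finally, using $e^{T-\tau}=a$ and $C(1-\tau)=T-\tau$,

$$\int_0^Tw=C(1-e^{-\tau})+a-1=C-\eta,$$

$$\int_0^Tt\,w(t)\,dt=C(\tau-1+e^{-\tau})+a(T-1)+1-\tau=(a-1)T+\eta.\qquad\square$$

### Proof of Lemma 2

**Multisets.** We use the modular decomposition of Sviridenko et al. (2017) to extend both functions to multisets. For $\varphi\in\{f,\hat f\}$, let $m_\varphi(v)=\varphi(v|V\setminus v)$. The function $\varphi^\circ(S)=\varphi(S)-\sum_{v\in S}m_\varphi(v)$ is monotone and submodular. For $N\in\mathbb Z_{\ge0}^V$, define

$$\varphi(N)=\varphi^\circ(\operatorname{supp}N)+\langle m_\varphi,N\rangle.$$

This agrees with $\varphi$ on sets. The gain $\varphi(v|N)$ from one more copy of $v$ equals $\varphi(v|\operatorname{supp}N)$ if $N_v=0$, and $\varphi(v|V\setminus v)$ otherwise. These gains are nonnegative and nonincreasing in $N$. They also satisfy

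$$\hat f(v|N)\le f(v|N)\le\alpha\hat f(v|N),\qquad f(v|N)\ge(1-\kappa)\hat f(v).\tag{7}$$

Let $N_t$ have independent Poisson coordinates with means $tx_v$. Put

$$h(t)=\mathbb Ef(N_t),\qquad z(t)=\mathbb Ef(N_t+\mathbf 1_O),$$

and define $\hat h,\hat z$ in the same way from $\hat f$. Differentiation gives $h'(t)=\sum_vx_v\mathbb Ef(v|N_t)$, which is nonincreasing in $t$. Analogous formulas hold for the other three functions, so all four are concave. Since $1-e^{-x_v}\le x_v$ and $f^\circ$ is monotone,

$$F(x)\ge h(1).\tag{8}$$

We use the abbreviations

$$\Delta=\langle\mathbb EG(x),\mathbf 1_O-x\rangle,\qquad z_0=\hat f(O),\qquad\zeta=\frac{\hat z(T)-z_0}{T},$$

$$q=\hat z(T)-\hat h(T),\qquad E=\eta\bigl(\zeta-(1-\kappa)\hat h'(0)\bigr).$$

Thus $q=z_0+T\zeta-\hat h(T)$. Diminishing gains give $q\le z_0$.

**An inequality for the surrogate.** Given $t$, the set $R$ in (5) is distributed as $\operatorname{supp}N_t$. By diminishing gains, $\sum_{o\in O}\mathbb E\hat f(o|N_t)\ge\hat z(t)-\hat h(t)$. Therefore

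$$\Delta\ge\int_0^Tw\,(\hat z-\hat h-\hat h')\,dt+(1-\kappa)\eta\bigl(z_0-\hat h'(0)\bigr).$$

The function $e^{t-\tau}(\hat h+\hat h')$ is the derivative of $e^{t-\tau}\hat h$, and $\hat h(0)=0$. Hence

$$\int_0^Tw\,(\hat h+\hat h')\,dt=(C-1)\hat h(\tau)+a\hat h(T).$$

Concavity gives $\hat z(t)\ge z_0+t\zeta$ on $[0,T]$. By Lemma 1,

$$\int_0^Tw\hat z\,dt+(1-\kappa)\eta z_0\ge az_0+\bigl((a-1)T+\eta\bigr)\zeta.$$

Combining the last three displays yields

$$z_0+(a-1)q+E\le\hat h(T)+(C-1)\hat h(\tau)+\Delta.\tag{9}$$

**Transfer to the target.** Add the items of $O$ to $N_T$ one at a time. By (7),

$$z(T)\le h(T)+\alpha q.$$

Now add the items of $N_T$ to $O$ one at a time. The two lower bounds on $f(v|N)$ in (7) give

$$z(T)-f(O)\ge T\zeta,\qquad z(T)-f(O)\ge T(1-\kappa)\hat h'(0).$$

Average these with weights $1-\eta/T$ and $\eta/T$, which are nonnegative by Lemma 1. The result is $z(T)-f(O)\ge T\zeta-E$. Consequently,

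$$f(O)\le h(T)+\alpha q-T\zeta+E=h(T)-\hat h(T)+z_0+(\alpha-1)q+E.\tag{10}$$

**Combining the bounds.** Let $\Lambda=\alpha/a\ge1$. Then

$$\Lambda\bigl(z_0+(a-1)q\bigr)-\bigl(z_0+(\alpha-1)q\bigr)=(\Lambda-1)(z_0-q)\ge0.$$

Also $E=\Lambda E$, because either $\Lambda=1$ or $\eta=0$. Using $h\ge\hat h$, we obtain from (10) and then (9) that

$$f(O)\le\Lambda\bigl[h(T)-\hat h(T)+z_0+(a-1)q+E\bigr]\le\Lambda\bigl[h(T)+(C-1)h(\tau)+\Delta\bigr].$$

Since $T+(C-1)\tau=C$, concavity gives $h(T)+(C-1)h(\tau)\le Ch(1)$. Divide by $\Lambda C=1/\rho$ and apply (8). $\square$

### Proof of Theorem 1

**The first stage.** Step 1 makes $O(n\log n)$ evaluations. We claim that

$$M\le\frac{4\,\mathrm{OPT}}{\epsilon\ell}.\tag{11}$$

Let $p=\lfloor\epsilon\ell\rfloor$. Every singleton has surrogate value at most $\mathrm{OPT}$, which proves (11) when $p=0$. If $|Z|<p$ at the end, every remaining gain is below the threshold of the last scan, which is at most $\mathrm{OPT}/\ell$.

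Otherwise $|Z|=p\ge1$. Let $\theta$ be the threshold at the last insertion. Then $p\theta\le\hat f(Z)\le\mathrm{OPT}$. The preceding scan, or the initial choice of $\theta$, shows that $M\le2\theta$. Since $p\ge\epsilon\ell/2$, (11) follows.

On $V'$, the function $f(\cdot|Z)$ has curvature at most $\kappa$, and $\hat f(\cdot|Z)$ is an $\alpha$-surrogate of it. There is also a set $O\subseteq V'$ of size $\ell'$ with

$$f(Z)+f(O|Z)\ge(1-\epsilon)\mathrm{OPT}.\tag{12}$$

To see this, take the items of an optimal set that lie outside $Z$. If there are at most $\ell'$ of them, pad them to size $\ell'$. Otherwise keep $\ell'$ of them at random. By submodularity, this retains in expectation at least a fraction $\ell'/\ell\ge1-\epsilon$ of their gain over $Z$.

**The second stage.** Step 2 makes $O(nK)$ evaluations. We include the standard regret calculation. Let

$$D(u\|x)=\sum_v\bigl(u_v\ln(u_v/x_v)-u_v+x_v\bigr).$$

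The point $x^{k+1}$ is the projection, with respect to $D$, of $(x_v^ke^{\mu G_v^k})_v$ onto $\{x\in[0,1]^{V'}:\sum_vx_v=\ell'\}$. Such a projection does not increase the divergence from any feasible point. Since $0\le\mu G_v^k\le\epsilon^2$, and $e^s\le1+s+s^2$ on $[0,1]$,

$$D(\mathbf 1_O\|x^{k+1})\le D(\mathbf 1_O\|x^k)-\mu\langle G^k,\mathbf 1_O-x^k\rangle+\ell\epsilon^4.$$

Moreover, $D(\mathbf 1_O\|x^1)\le\ell\ln n$. Summing over $k$ gives

$$\frac1K\sum_{k=1}^K\langle G^k,\mathbf 1_O-x^k\rangle\le\frac{\ell\ln n}{\mu K}+\frac{\ell\epsilon^4}{\mu}\le2\epsilon^2\ell aM.$$

The sets $Z$ and $O$ do not depend on the algorithm's random choices. Given the past, $G^k$ has the distribution of $G(x^k)$. Apply Lemma 2 to $f(\cdot|Z)$ at each iterate, average, and use the rounding guarantee. With $ra\le1$, (11) and (12), this gives

$$\mathbb Ef(Z\cup X)\ge f(Z)+\rho f(O|Z)-2\epsilon^2\ell M\ge(\rho-9\epsilon)\mathrm{OPT}.$$

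**The converse for $\alpha\ge\alpha^*$.** Let $n=m\ell$, and let $O$ be a uniformly random set of size $\ell$. Take

$$\hat f(S)=|S|,\qquad f(S)=|S|+(\alpha-1)|S\cap O|.$$

The target is modular, (2) holds, and $\mathrm{OPT}=\alpha\ell$. The surrogate reveals nothing about $O$. Every algorithm therefore has expected value at most $\ell+(\alpha-1)\ell/m$, however many evaluations it makes. Taking $m\ge1/\epsilon$ proves the claim.

**The hard pair for $\alpha<\alpha^*$.** Here $a=\alpha$ and $\rho=r$. We hide an optimal set, following Nemhauser and Wolsey (1978) and Vondrák (2013), and control curvature by a modular term, following Sviridenko et al. (2017). In our setting only the surrogate has to hide the set.

Fix a small $\delta\in(0,1)$. For $x\in[0,1]$ and $y\ge0$, define

$$A(x)=\begin{cases}e^{-x},&x\le\delta,\\ e^{-\delta}(1+\delta-x),&x\ge\delta,\end{cases}\qquad q(y)=\begin{cases}e^{-y},&y\le\tau,\\ e^{-\tau},&\tau\le y\le T,\\ \alpha e^{-y},&y\ge T.\end{cases}$$

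Let $Q(y)=\int_y^\infty q$ and $\xi=A(1)e^{-T}$. The function $A$ is positive, decreasing and convex, with $A\le1$ and $|A'|\le1$. The function $q$ is continuous and nonincreasing, and

$$e^{-y}\le q(y)\le\alpha e^{-y},\qquad e^{-y}\le Q(y)\le\alpha e^{-y}.\tag{13}$$

For a set $O$ of size $\ell$, write $x=|S\cap O|/\ell$ and $y=|S\setminus O|/\ell$. Define

$$\hat f_O(S)=(1-\kappa)(x+y)+\kappa\bigl(1-\max\{A(x)e^{-y},\xi\}\bigr),$$

$$f_O(S)=(1-\kappa)(\alpha x+y)+\kappa\bigl(Q(0)-\max\{A(x)Q(y),\alpha\xi\}\bigr).$$

For $y\le T$, both maxima are attained by their first arguments, because $Q(T)=\alpha e^{-T}$. In particular, both functions vanish on $\emptyset$. For $y\ge T$, the second maximum is exactly $\alpha$ times the first.

The partial derivatives of $-A(x)Q(y)$ are $|A'(x)|Q(y)$ and $A(x)q(y)$. They are nonnegative and nonincreasing in both variables, and the same holds for $-A(x)e^{-y}$. Truncating a monotone submodular function at a constant preserves both properties. Hence $f_O$ and $\hat f_O$ are monotone and submodular.

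Along any axis-parallel segment, the derivative of the formula for $f_O$ lies almost everywhere between $1$ and $\alpha$ times that of $\hat f_O$. This follows from (13) for $y\le T$, and from the proportionality of the maxima for $y\ge T$. Integrating proves (2).

The $x$-derivative of $f_O$ lies in $[(1-\kappa)\alpha,\alpha]$, and its $y$-derivative lies in $[1-\kappa,1]$. Thus $f_O$ has curvature at most $\kappa$.

**The gap.** We have $Q(0)=1+e^{-\tau}\ln\alpha$. Put $Y=(1-\kappa)\alpha+\kappa Q(0)\ge1$. Since $A(1)\le\delta$,

$$\mathrm{OPT}\ge f_O(O)\ge(1-\delta)Y.$$

Because $\tau\le1\le T$, the formula for $f_O$ at $(x,y)=(0,1)$ equals

$$1-\kappa+\kappa\int_0^1q=1-\kappa\tau e^{-\tau}.$$

By (4) and $r\ln\alpha=1-\tau$, this is also the value of

$$rY=1-\kappa e^{-\tau}+\kappa(1-\tau)e^{-\tau}.$$

Every feasible $S$ with $x\le\delta$ therefore has $f_O(S)\le rY+\alpha\delta$.

**Indistinguishability.** With $s=|S|/\ell$, let

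$$\bar f(S)=(1-\kappa)s+\kappa\bigl(1-\max\{e^{-s},\xi\}\bigr).$$

Then $\hat f_O(S)=\bar f(S)$ whenever $x\le\delta$. The same is true whenever $s\ge B:=1+\ln(1/\xi)$, since then $y\ge\ln(1/\xi)$ and both maxima equal $\xi$.

Take $m=\lceil2B/\delta\rceil$ and $n=m\ell$, and choose $O$ uniformly. For a fixed $S$ with $s\le B$, the mean of $x$ is at most $\delta/2$. Hoeffding's (1963) inequality for sampling without replacement gives

$$\Pr[x>\delta]\le e^{-\delta^2\ell/2}.$$

Fix the random bits of an algorithm that makes at most $U$ evaluations, and run it on $\bar f$. Its queries and its output do not depend on $O$. Except with probability $(U+1)e^{-\delta^2\ell/2}$, the function $\hat f_O$ agrees with $\bar f$ on all these queries and the output has $x\le\delta$. In that event, the run on $\hat f_O$ returns the same set.

The expected ratio, over $O$ and the random bits, is therefore at most

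$$\frac{r+\alpha\delta}{1-\delta}+(U+1)e^{-\delta^2\ell/2},$$

and the same bound holds for some fixed $O$. Choose $\delta$ so that the first term is at most $r+\epsilon/2$, and put $c=\delta^2/(4m)$. For $U\le e^{cn}$ and large $\ell$, the second term is at most $\epsilon/2$. $\square$

### Proof of Lemma 3

Write $\beta=1/\alpha$, $c=1-e^{-\beta}$, and $b=b(\kappa,\alpha)$. Then $c\le b<\beta$ and $\alpha b=1-\kappa(1-\alpha c)$. By Bernoulli's inequality, $\alpha^b\le1+(\alpha-1)b$. The left side of (4) at $r=b$ is thus at most

$$1+\kappa\Bigl[\alpha c-\Bigl(1-\frac1e\Bigr)\bigl(1+(\alpha-1)b\bigr)\Bigr]\le1+\frac\kappa e\bigl[c(e+\alpha-1)-(e-1)\bigr].$$

The last bracket is negative exactly when $e^\beta<1+(e-1)\beta$. This holds for $0<\beta<1$ by strict convexity. Hence $r(\kappa,\alpha)>b$, and so $\rho>b$.

Integrating $e^{-\kappa s}\le1-\kappa+\kappa e^{-s}$ over $[0,\beta]$ gives $\psi_\kappa(\beta)\le b$. Finally, $c\ge(1-1/e)\beta$ gives $b\ge(1-\kappa/e)\beta$. $\square$

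### Proof of Theorem 2

The idea is to move the gains at the end of a stage to its beginning, so that the stage behaves like a shorter run of exact greedy. As in Conforti and Cornuéjols (1984), chosen items that belong to the optimum need separate accounting.

**Notation.** We may assume $\mathrm{OPT}>0$. Let $O$ be optimal with $|O|=\ell$, and scale all functions so that $f(O)=1$. Iteration $i$ occupies the time interval $((i-1)/\ell,i/\ell]$. On this interval, put

$$g=\ell f(s_i|S_{i-1}),\qquad\chi=\mathbf 1[s_i\in O],\qquad\omega=\kappa+(1-\kappa)\chi.$$

Let $k(t)=1-\int_0^t\chi$. Then $\chi\le\omega\le1$, $k(t)\ge1-t$, and $k(i/\ell)=|O\setminus S_i|/\ell$. Write $S(i/\ell)=S_i$.

Iteration $i$ decreases $f(O|\cdot)$ by $f(s_i|S_{i-1})-f(s_i|S_{i-1}\cup O)$. By the curvature assumption, this is at most $\omega f(s_i|S_{i-1})$. Thus, for multiples $t\le t'$ of $1/\ell$,

$$f(O|S(t))-f(O|S(t'))\le\int_t^{t'}\omega g.\tag{14}$$

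Divide $(0,1]$ into *blocks*, each consisting of an initial *head* and a remaining *tail*. A stage with $\tau_j>\lambda_j$ is one block, whose head has length $\tau_j$. In every other stage, each iteration $i$ is a block, whose head has length $1/(\alpha_i\ell)$. The heads have total length $\sum_j\max\{\lambda_j,\tau_j\}$.

**Claim.** *For each block $(p,q]$ with head $H$ and tail $H'$, there are a number $X\ge0$ and a piecewise continuous function $y\ge0$ on $H$ such that:*

1. $\int_p^qg=X+\int_Hy$;
2. $\int_p^q\omega g\le X+\int_H\omega y+(1-\kappa)\int_{H'}\chi$;
3. *if $t\in H$ and $y(t)<1$, then* $f(O|S(p))\le X+\int_p^t\omega y+k(t)y(t)$.

**Blocks of one iteration.** Take $X=0$ and $y=\alpha_ig$. If $\alpha_i=\infty$, then $g=0$ and the head is empty. Properties 1 and 2 hold because $\omega$ is constant on the block. Property 3 follows from

$$f(O|S(p))\le k(p)y=k(t)y+\int_p^t\chi y.$$

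**Blocks of one stage.** Write $\hat f$, $\alpha$ and $\tau$ for the surrogate, accuracy and effective length of the stage. Let $\hat g=\ell\hat f(s_i|S_{i-1})$ during iteration $i$. By the greedy rule and submodularity, $\hat g$ is nonincreasing on the block. Put $\gamma=\min\{\hat g,1\}$ and $\sigma=\gamma(q)$, and define

$$y(t)=\gamma(t)+(\alpha-1)\sigma e^{-\kappa(t-p)},\qquad X=\int_H(g-\gamma)+\int_{H'}(g-\sigma).$$

Since $g\ge\gamma\ge\sigma$, we have $X\ge\int_p^q(g-\gamma)\ge0$. By (6),

$$\int_H(y-\gamma)=(\alpha-1)\sigma\psi_\kappa(\tau)=\sigma|H'|.$$

This proves property 1. Next,

$$\int_p^q\omega g\le X+\int_H\omega\gamma+\kappa\sigma|H'|+(1-\kappa)\sigma\int_{H'}\chi.$$

Property 2 follows because $\kappa\sigma|H'|\le\int_H\omega(y-\gamma)$ and $\sigma\le1$.

For property 3, suppose that $y(t)<1$, and let $t'$ be the start of the iteration containing $t$. Then $\gamma=\hat g$ on $(t',q]$. The greedy rule gives

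$$\hat f(O|S(t'))\le k(t')\gamma(t)\le k(t)\gamma(t)+\int_{t'}^t\omega\gamma,\qquad\hat f(O|S(q))\le k(q)\sigma.$$

The error $D=f-\hat f$ is monotone, so $D(O\cup S(t'))\le D(O\cup S(q))$. Together with (2) and $k(q)\le k(t)$, this gives

$$D(O|S(t'))\le D(O|S(q))+\int_{t'}^q(g-\gamma)\le(\alpha-1)k(t)\sigma+\int_{t'}^q(g-\gamma).$$

Add the bounds on $\hat f(O|S(t'))$ and $D(O|S(t'))$. Apply (14) on $(p,t']$, where $\omega g\le\omega\gamma+(g-\gamma)$. We obtain

$$f(O|S(p))\le X+\int_p^t\omega\gamma+k(t)\gamma(t)+(\alpha-1)k(t)\sigma.$$

Finally, $(\alpha-1)\sigma=y(t)-\gamma(t)+\kappa\int_p^t(y-\gamma)$. Since $k\le1$ and $\kappa\le\omega$,

$$(\alpha-1)k(t)\sigma\le k(t)\bigl(y(t)-\gamma(t)\bigr)+\int_p^t\omega(y-\gamma).$$

This proves property 3 and the claim.

**Comparison with exact greedy.** Let $H_t$ be the part of $(0,t]$ covered by heads, and $H'_t$ the part covered by tails. Let $X(t)$ be the sum of $X$ over the blocks that start before $t$. Put $u(t)=e^{-\kappa|H_t|}\in[1-\kappa,1]$. Define $d=y-u$ on heads and $d=0$ on tails, and let

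$$W(t)=X(t)+\int_0^t\omega d.$$

Suppose that $d(t)<0$, so that $t$ lies in a head and $y(t)<1$. Apply (14) and property 2 to the earlier blocks, and property 3 to the current one. This gives

$$1\le X(t)+\int_{H_t}\omega y+(1-\kappa)\int_{H'_t}\chi+k(t)y(t).$$

On the other hand, $u(t)\ge k(t)u(t)+(1-\kappa)\int_0^t\chi$, so

$$1=\kappa\int_{H_t}u+u(t)\ge\int_{H_t}\omega u+(1-\kappa)\int_{H'_t}\chi+k(t)u(t).$$

Subtracting, we find that

$$d(t)<0\quad\Longrightarrow\quad W(t)\ge k(t)|d(t)|.\tag{15}$$

For $t<1$, let $c(t)=(1-t)/k(t)\in[0,1]$. Almost everywhere, $c'=-(1-c\chi)/k\le0$. Consider

$$P(t)=X(t)+\int_0^td-c(t)\max\{W(t),0\}.$$

We have $P(0)=0$, and the jumps of $P$ are nonnegative because $c\le1$. Between jumps, $P$ is locally Lipschitz. Almost everywhere on $\{d\ge0\}$ we have $P'\ge d(1-c\omega)\ge0$. Almost everywhere on $\{d<0\}$, (15) gives

$$P'=-|d|(1-c\omega)+\frac{W}{k}(1-c\chi)\ge|d|\,c\,(\omega-\chi)\ge0.$$

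Hence $P\ge0$ on $[0,1)$, and letting $t\to1$ yields $X(1)+\int_0^1d\ge0$. By property 1,

$$f(S_\ell)=X(1)+\int_0^1d+\int_{H_1}u\ge\psi_\kappa(|H_1|),$$

which is the stated guarantee.

**Tightness.** Write $\tau=\tau_1$, and let $V=O\cup\{v_1,\dots,v_\ell\}$ with $|O|=\ell\ge2$. Put

$$p=\lfloor\tau\ell\rfloor,\qquad\theta=1-\kappa/\ell,\qquad c_i=\theta^{\min\{i-1,p\}}/\ell,\qquad\sigma=\theta^p\ge1-\kappa.$$

Modifying the example of Conforti and Cornuéjols (1984), define

$$\hat f(S)=\sum_{v_i\in S}c_i+\frac{|S\cap O|}{\ell}\Bigl(1-\kappa\sum_{v_i\in S,\ i\le p}c_i\Bigr),\qquad f(S)=\hat f(S)+(\alpha-1)\sigma\frac{|S\cap O|}{\ell}.$$

All gains are nonincreasing. The gain of $v_i$ is the same under both functions and lies in $[(1-\kappa)c_i,c_i]$. The surrogate gain of an item of $O$ lies in $[\sigma/\ell,1/\ell]$. Hence $\hat f$ is an $\alpha$-surrogate of $f$, and $f$ has curvature at most $\kappa$.

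After $v_1,\dots,v_{i-1}$ have been chosen, every item of $O$ has surrogate gain $c_i$. Greedy may therefore choose $v_1,\dots,v_\ell$. As $\ell\to\infty$,

$$\frac{f(S_\ell)}{f(O)}\longrightarrow\frac{\psi_\kappa(\tau)+(1-\tau)e^{-\kappa\tau}}{1+(\alpha-1)e^{-\kappa\tau}}=\psi_\kappa(\tau),$$

where the equality uses (6). $\square$

### Proof of Theorem 3

Delete the loops of the matroid, and let $O$ be an optimal base. Then $M=\max_v\hat f(v)\le f(O)$, and we may assume $M>0$.

Run projected gradient ascent (Zinkevich, 2003). Start at the indicator vector $x^1$ of any base, and let $x^{k+1}$ be the Euclidean projection of $x^k+\mu G^k$ onto the base polytope, where $G^k=G(x^k)$. The projection takes polynomial time and does not increase the distance to $\mathbf 1_O$. Since $\|\mathbf 1_O-x^1\|^2\le2\ell$ and $\|G^k\|^2\le na^2M^2$, expanding the squared distances and summing gives

$$\frac1K\sum_{k=1}^K\langle G^k,\mathbf 1_O-x^k\rangle\le\frac{\ell}{\mu K}+\frac{\mu na^2M^2}{2}.$$

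For $\mu=\epsilon/(naM)$ and $K=\lceil2n\ell/\epsilon^2\rceil$, the right side is at most $\epsilon aM$. Round a uniformly chosen iterate to a base $X$. Lemma 2 and $ra\le1$ give $\mathbb Ef(X)\ge(\rho-\epsilon)f(O)$. The number of evaluations is $O(nK)$. $\square$

### Proof of Lemma 4

Fix $S$ and $v\notin S$. By the Schur complement formula, $f_L(v|S)=\log s(L)$, where

$$s(L)=\min\{u^\top(I+L)u:\ u_v=1,\ \operatorname{supp}u\subseteq S\cup\{v\}\}.$$

This quantity is at least $1$ and is nonincreasing in $S$, so $f_L$ and $f_{\hat L}$ are monotone and submodular. As a function of $L$, it is concave and nondecreasing in the semidefinite order, with $s(0)=1$. Therefore

$$s(L)\ge s(\hat L)\ge s(L/\alpha)\ge1-\frac1\alpha+\frac{s(L)}\alpha\ge s(L)^{1/\alpha}.$$

Taking logarithms gives (2). $\square$
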